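# The Type I Error of Multivariate Two-Sample Density-Based Empirical Likelihood Ratio Tests and the Spearman Volume of a Distribution

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Vexler, Gurevich and Zou (2021) compare two multivariate samples by maximizing a density-based empirical likelihood ratio over all linear projections. They regard the maximum as distribution-free and simulate its critical values from normal data. We determine how its null distribution depends on the common law $F$ of the observations. For equal sample sizes the limit is Gumbel, and $F$ enters through one affine invariant $V(F)$, the volume of the sphere of directions in the metric given by Spearman's correlation. A test of nominal level $\alpha$ has limiting Type I Error (TIE) rate $1-(1-\alpha)^{V(F)/V_0}$, where $V_0$ is the value for the normal law. We prove that $V(F)\ge1$, which is sharp in dimensions two and three. Thus the limiting TIE rates of the bivariate 5% test fill the interval from 4.77% to 100%. For sample sizes in any other fixed ratio, the extreme ranks govern the statistic. The TIE rate then tends to one for data uniform on a ball and to zero for multivariate $t$ data. The group sequential test is also treated.

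## 1. Introduction

Case-control studies often record several dependent, non-normal biomarkers for each subject. An example is the study of myocardial infarction analyzed by Vexler, Gurevich and Zou (2021), hereafter VGZ, with four biomarkers measured on 35 cases and 35 controls. Their multivariate two-sample test computes the density-based empirical likelihood (DBEL) ratio of Gurevich and Vexler (2011) for every linear combination of the biomarkers and takes the maximum, $TS_{nm}$. The critical values come from simulated normal samples. What is the level of this test when the data are not normal?

VGZ (Section 3.1) argue that the level is unchanged, because each projection yields a rank statistic. That argument identifies the null law in one direction. It does not identify the joint law over directions, on which the maximum depends. Their asymptotic result under the null hypothesis, $\log TS_{nm}=o_P(n+m)$, is too coarse to decide the matter.

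It is classical that multivariate versions of rank tests may fail to be distribution-free. Bickel (1969) used permutations for the multivariate Smirnov test, and Zhou, Zheng and Zhang (2017) used a multiplier bootstrap for a smooth test maximized over projections. Resampling supplies critical values without showing which feature of the data distribution they depend on.

Explicit null approximations in projection pursuit were obtained by Sun (1991) and by Kuriki and Takemura (2008). They consider normal data and indices of fixed complexity, and express tail probabilities through the geometry of an index manifold. The idea that a volume controls the level comes from this line of work. In our problem the smoothing window shrinks, and the data distribution ranges over a nonparametric class.

We show that $TS_{nm}$ is not distribution-free, even asymptotically. For equal sample sizes we find its limit law under a single tail bound on the density, with no smoothness or symmetry assumption. We know of no earlier limit law for this statistic. The resulting invariant satisfies an isoperimetric inequality. In the plane, that inequality follows from the minimal energy property of the Archimedean process, proved by Rahman, Virág and Vizer (2019) in their study of random sorting networks.

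The proofs expand the DBEL ratio by conditioning independent geometric gaps, as in Holst and Rao (1980). For equal sample sizes, the leading terms of the two samples cancel, by an identity of the type studied by Vervaat (1972). What remains is a rank analogue of the quadratic statistic of Bickel and Rosenblatt (1973). We analyze its maximum using theorems of Koike (2023) and Qiao (2021).

Section 2 defines the statistic and the Spearman volume. Sections 3 and 4 treat the retrospective and group sequential tests. Section 5 gives numerical values, and Section 6 concludes. All proofs are in the supplementary materials below.

## 2. Method

Throughout, $\mathbf X_1,\dots,\mathbf X_n,\mathbf Y_1,\dots,\mathbf Y_m$ are independent with a common law $F$ on $R^p$, where $p\ge2$ is fixed. Put $N=n+m$, fix $\delta\in(0,1/4)$, and let $\mathbb S$ be the unit sphere of $R^p$.

For $u\in\mathbb S$, let $X_{(i)}(u)$ be the order statistics of the $u^T\mathbf X_i$, with indices truncated to $[1,n]$. Let $F_{N,u}$ be the empirical distribution function of all $N$ projections. Define

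$$ELR_X(u)=\min_{n^{1/2+\delta}\le k\le\min(n^{1-\delta},\,n/2)}\ \prod_{i=1}^n\frac{2k}{n\{F_{N,u}(X_{(i+k)}(u))-F_{N,u}(X_{(i-k)}(u))\}},$$

and define $ELR_Y(u)$ in the same way, with $m$ in place of $n$. The VGZ statistic is

$$TS_{nm}=\max_u ELR_X(u)\,ELR_Y(u),$$

where $u$ ranges over directions whose first nonzero coordinate is positive. The test rejects when $\log TS_{nm}>C_\alpha$. Here $\alpha\in(0,1)$, and $C_\alpha$ is the upper $\alpha$-quantile of $\log TS_{nm}$ under $N(0,I_p)$ at the same sample sizes.

We assume that $F$ has a density $f$ with

$$f(z)\le C(1+|z|)^{-p-\kappa}\quad\text{for some }\kappa>1. \tag{1}$$

This covers all log-concave densities, their finite mixtures, and the multivariate $t_\nu$ laws with $\nu>1$.

### 2.1 The Spearman volume

Let $Z\sim F$, and let $F_u$ and $f_u$ be the distribution function and density of $u^TZ$. On the tangent space $u^\perp$, consider the quadratic form

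$$g_u=12\,\mathrm E\left\{f_u(u^TZ)^2\,\mathrm{Cov}(Z\mid u^TZ)\right\}.$$

We call

$$V(F)=\frac1{|\mathbb S|}\int_{\mathbb S}\left(\det{}_{u^\perp}g_u\right)^{1/2}du$$

the *Spearman volume* of $F$. The first result explains the name.

**Proposition 1.** Under (1), $g_u$ is a continuous Riemannian metric on $\mathbb S$. The Spearman correlation of $u^TZ$ and $v^TZ$ equals

$$1-\tfrac12(v-u)^Tg_u(v-u)+o(|v-u|^2)\quad\text{as }v\to u.$$

The number $V(F)$ is invariant under nonsingular affine transformations of $Z$.

**Proposition 2.** Under (1), $V(F)\ge1$. Normal laws have volume

$$V_0=(2\sqrt3/\pi)^{(p-1)/2}.$$

Every value in $[V_0,\infty)$ is attained by a law satisfying (1). For $p=2$ and $p=3$, every value in $(1,\infty)$ is attained.

## 3. The test based on samples of fixed sizes

### 3.1 Null distribution for equal sample sizes

Put $r=\lceil n^{1/2+\delta}\rceil$ and $h=2r/n$, and define

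$$\mu_n=4(1-\log2)\,r+\frac1{2h},\qquad \sigma_n=\frac1{\sqrt{3h}},$$

$$a_n=\sqrt{2(p-1)\log(1/h)},\qquad b_n=a_n+\frac1{a_n}\log\frac{a_n^{p-2}}{2^{p-1/2}\,\Gamma(p/2)}.$$

These constants do not depend on $F$. The next proposition is the main result.

**Proposition 3.** Let $F$ satisfy (1). For every real $x$, as $n=m\to\infty$,

$$\Pr\left\{a_n\left(\frac{\log TS_{nn}-\mu_n}{\sigma_n}-b_n\right)\le x\right\}\to\exp\{-V(F)e^{-x}\}.$$

Consequently,

$$\Pr(\log TS_{nn}>C_\alpha)\to1-(1-\alpha)^{V(F)/V_0}. \tag{2}$$

Normal calibration is therefore asymptotically valid if and only if $V(F)\le V_0$. By Proposition 2, the limit in (2) is never below

$$\alpha_p=1-(1-\alpha)^{1/V_0},$$

and it takes every value in $[\alpha,1)$. For $p=2,3$ it takes every value in $(\alpha_p,1)$. At $\alpha=0.05$ we have $\alpha_2=0.0477$ and $\alpha_3=0.0455$.

### 3.2 Unequal sample sizes

If the limiting ratio of the sample sizes is not one, the two samples use windows of different relative widths. The contributions of the extreme ranks no longer cancel, and the tails of $F$ determine the level.

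**Proposition 4.** Let $n,m\to\infty$ with $n/m\to\eta\in(0,\infty)$, $\eta\ne1$. For every $\alpha\in(0,1)$,

$$\Pr(\log TS_{nm}>C_\alpha)\to\begin{cases}1,&\text{if $F$ is uniform on a ball},\\ 0,&\text{if $F$ is multivariate $t_\nu$ with $\nu>1$.}\end{cases}$$

## 4. The group sequential test

The sequential procedure of VGZ observes $K$ groups, each containing $m$ subjects from each population. It rejects at the first $k\le K$ for which $\log TS_{km,km}\ge C_{\alpha,K}$. The threshold is the upper $\alpha$-quantile of $\max_{k\le K}\log TS_{km,km}$ under normal data.

**Proposition 5.** Let $F$ satisfy (1), let $K$ be fixed, and let $m\to\infty$. The overall TIE rate converges to $1-(1-\alpha)^{V(F)/V_0}$. The probability of rejection before group $K$ converges to zero.

## 5. Numerical Illustration

For a spherical law, $g_u$ is a constant $\lambda$ times the round metric, so $V=\lambda^{(p-1)/2}$. The conditional variance of one coordinate, given that another equals $x$, is $(\nu+x^2)/(\nu-1)$ for $t_\nu$ and $(1-x^2)/(p+1)$ for the unit ball. With $\mathrm B$ denoting the beta function, integration gives

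$$\lambda_{t_\nu}=\frac{12\,\mathrm B(\frac12,\frac{3\nu}2)}{(\nu-1)\,\mathrm B(\frac12,\frac\nu2)^3},\qquad \lambda_{\rm ball}=\frac{12\,\mathrm B(\frac12,\frac{3p+1}2)}{(p+1)\,\mathrm B(\frac12,\frac{p+1}2)^3}. \tag{3}$$

**Table 1.** *Limiting TIE rates at nominal level 0.05, from (2), (3) and Proposition 4. The first four numerical columns have $n=m$.*

| $F$ | $p=2$ | $p=4$ | $p=10$ | $p=20$ | $\eta\ne1$, any $p$ |
|---|---|---|---|---|---|
| Uniform on a ball | 0.048 | 0.046 | 0.044 | 0.043 | 1 |
| $t_3$ | 0.055 | 0.066 | 0.112 | 0.262 | 0 |
| $t_2$ | 0.060 | 0.086 | 0.240 | 0.828 | 0 |

In each row, unbalancing the design reverses the direction of the error.

## 6. Concluding Remarks

Critical values simulated from normal data do not control the level of the multivariate DBEL test. Permuting the sample labels does, at every sample size, because the labels are uniformly distributed given the pooled data.

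Our results are limits. Extreme value approximations converge slowly, so Table 1 does not estimate the error at the small sample sizes tabulated by VGZ. We have not determined the infimum of $V(F)$ for $p\ge4$, or the behavior when $n/m\to1$ with $n\ne m$.

## Supplementary Materials

The positive constants $c$ and $C$ may change from line to line.

### Proof of Proposition 1

Put $U_u(z)=F_u(u^Tz)$, so that $U_u=U_u(Z)$ is uniform on $[0,1]$. Define

$$\dot U_u(z)=-\int_{u^\perp}y\,f(z+y)\,dy=f_u(u^Tz)\{z-\mathrm E(Z\mid u^TZ=u^Tz)\}.$$

Then $g_u=12\,\mathrm E\,\dot U_u\dot U_u^T$ and $\mathrm E(\dot U_u\mid U_u)=0$. The form $g_u$ is positive definite on $u^\perp$ because $Z$ has a density.

Let $u(\theta)=u\cos\theta+t\sin\theta$, where $t\in u^\perp$ is a unit vector. Polar coordinates in the plane spanned by $u$ and $t$ give

$$U_{u(\theta)}(z)-U_u(z)=\int_0^\theta u'(\vartheta)^T\dot U_{u(\vartheta)}(z)\,d\vartheta. \tag{A.1}$$

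By (1), $|\dot U_u(z)|\le C+C|z|/(1+|u^Tz|)$. Fix $s_0\in(2,1+\kappa)$. Then

$$\sup_u\mathrm E|\dot U_u|^{s_0}\le C+C\int_R\frac{dx}{(1+|x|)^2}\int_{R^{p-1}}(1+|y|)^{s_0-p-\kappa}dy<\infty. \tag{A.2}$$

The integral defining $\dot U_u$ is linear in $f$. Its Lebesgue $L^1$ norm on a fixed ball is at most $C\int(1+|x|)|f(x)|dx$, uniformly in $u$. For continuous, compactly supported $f$, it is continuous in $u$. By approximation, $u\mapsto\dot U_u$ is continuous in $L^1$ on every ball, and hence in $F$-probability. By (A.2), it is continuous in $L^2(F)$.

Now (A.1) shows that $\Psi_u=\sqrt{12}(U_u-\frac12)$ is a $C^1$ immersion of $\mathbb S$ into the unit sphere of $L^2(F)$, with induced metric $g$. Spearman's correlation is $1-\frac12\|\Psi_u-\Psi_v\|^2$, which gives the expansion. Replacing $Z$ by $AZ+b$ reparametrizes this immersion by $u\mapsto A^Tu/|A^Tu|$ and preserves its volume. ∎

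### Proof of Proposition 2

The lower bound uses the standard combination of the Borsuk–Ulam theorem and Crofton's formula. Project $\Psi_u$ onto the first $M$ vectors of an orthonormal basis of $L^2(F)$ and normalize. For large $M$ this gives odd $C^1$ maps $\Psi^M$ into the unit sphere of $R^M$. By compactness, they converge to $\Psi$ in $C^1$.

Let $A$ be a $(p-1)\times M$ standard Gaussian matrix. The odd map $A\Psi^M:\mathbb S\to R^{p-1}$ has at least two zeros, by the Borsuk–Ulam theorem. By Crofton's formula, its expected number of zeros is $2\,\mathrm{vol}(\Psi^M)/|\mathbb S|$, where volume is counted with multiplicity. Letting $M\to\infty$ gives $V(F)\ge1$.

For the normal law, $\lambda=12\int\phi^3=2\sqrt3/\pi$. The function $\lambda_{t_\nu}$ in (3) is continuous, tends to this value as $\nu\to\infty$, and tends to infinity as $\nu\downarrow1$. Hence all of $[V_0,\infty)$ is attained.

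Now let $p\in\{2,3\}$. Let $\Theta$ consist of the first $p$ coordinates of a uniform point on the unit sphere of $R^3$. Every projection of $\Theta$ is uniform on $[-1,1]$. Consider $Z=\Theta\cos\vartheta+Z^0\sin\vartheta$, where $Z^0$ is independent and standard normal. Its law is spherical and satisfies (1) for $0<\vartheta\le\pi/2$.

Write $Z^{(1)},Z^{(2)}$ for its first two coordinates and $f_1$ for their marginal density. Rotation invariance gives $\mathrm E\{(Z^{(2)})^2\varphi'(Z^{(1)})\}=\mathrm E\{Z^{(1)}\varphi(Z^{(1)})\}$ for test functions $\varphi$. Therefore

$$\lambda=12\int f_1(x)^2\int_x^\infty yf_1(y)\,dy\,dx.$$

These marginal densities are uniformly bounded and have uniformly Gaussian tails. By dominated convergence, the expression is continuous in $\vartheta\in[0,\pi/2]$. At $\vartheta=0$ it equals $3\int_{-1}^1(1-x^2)/4\,dx=1$. Hence all of $(1,V_0]$ is attained. ∎

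### Reduction to a Gaussian field

In this part, either $n=m$ (the *balanced case*) or $n/m\to\eta\ne1$ (the *unbalanced case*).

Write $\xi\prec b$, or $\xi=O_\prec(b)$, if $\Pr(|\xi|>N^\varepsilon b)=O(N^{-D})$ for all $\varepsilon,D>0$, uniformly in any indices. Such bounds survive maxima over polynomially many variables. They also survive conditioning on an event of probability at least $N^{-C}$.

We use the following blocking bound. Suppose $O(N)$ centered variables are $O(k)$-dependent and have $L^s$ norms $O(N^\varepsilon b)$ for every $s$ and $\varepsilon>0$. Then their sum is

$$O_\prec(\sqrt{Nk}\,b). \tag{A.3}$$

To see this, split the sum into $O(k)$ sums of independent variables and apply the Marcinkiewicz–Zygmund inequality to each.

In a direction without ties, let $e_t=1$ if the observation of rank $t$ belongs to the first sample, and let $e_t=0$ otherwise. Then $\log(ELR_XELR_Y)$ is a function $\Lambda(e)$, invariant under reversal of $e$. Put $q=n/N$, $\epsilon_t=2e_t-1$ and $T(x)=(1-|x|)_+$.

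In the balanced case, set $\sigma=\sigma_n$ and

$$Q(e)=\frac1{2Nh\sigma}\sum_{s\ne t}T\left(\frac{s-t}{Nh}\right)\epsilon_s\epsilon_t.$$

In the unbalanced case, set $h'=2\lceil m^{1/2+\delta}\rceil/m$ and

$$\psi(x)=\{1-x+\log\max(x,\tfrac12)\}\,I(0\le x\le1),$$

$$J(x)=\psi(x/h')-\psi(x/h)+\psi((1-x)/h')-\psi((1-x)/h),$$

$$Q(e)=\frac1\sigma\sum_t(e_t-q)J(t/N),\qquad \sigma^2=Nq(1-q)\int_0^1J^2.$$

On $[0,1]$, the function $J$ is bounded, $C/h$-Lipschitz, and supported in $[0,Ch]\cup[1-Ch,1]$. Since $h'/h\to\eta^{1/2-\delta}\ne1$, we have $\int J^2\asymp h$ and $\sigma^2\asymp r$.

**Lemma A.1.** Let $e$ be uniform among sequences with $n$ ones. There is a number $\mu$, depending only on $n,m,\delta$, such that

$$\{\Lambda(e)-\mu\}/\sigma-Q(e)\prec N^{-c}.$$

In the balanced case, $\mu=\mu_n$.

**Proof.** Take independent Bernoulli($q$) labels indexed by all integers. The required law arises by conditioning on $\sum_{t=1}^Ne_t=n$, an event of probability at least $1/(N+1)$. We may therefore prove stochastic bounds for independent labels and use them on this event.

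Let $P_1<P_2<\cdots$ be the positive positions of the ones. Put $S_j=qP_j-j$ and $\xi_j=S_{j+1}-S_j$. The $\xi_j$ are independent and centered, with variance $1-q$ and exponential tails.

*Step 1: removing the minimum.* For an admissible $k$, put $i^+=\min(i+k,n)$, $i^-=\max(i-k,1)$ and $w_i=i^+-i^-\in[k,2k]$. Define

$$z_i(k)=w_i^{-1}\sum_{i^-\le j<i^+}\xi_j\prec k^{-1/2}.$$

The logarithm of the product in $ELR_X$ is

$$B(k)-\sum_i\log\{1+z_i(k)\}=B(k)-L(k)+\tfrac12H(k)+O_\prec(nr^{-3/2}),$$

where $B(k)=2\sum_{j=k}^{2k-1}\log(2k/j)$, $L=\sum_i z_i$ and $H=\sum_i z_i^2$. Direct calculation gives

$$B(k)=2(1-\log2)k+O(1),\qquad B(k+1)-B(k)\to2(1-\log2)>0.$$

We have $L(k)=\sum_jc_j(k)\xi_j$, where $c_j(k)$ is the sum of $1/w_i$ over $i\in(j-k,j+k]\cap[1,n]$. This coefficient equals one for $2k\le j\le n-2k$. Increasing $k$ by one changes $O(k)$ coefficients, each by $O(1/k)$. Hence $L(k+1)-L(k)\prec k^{-1/2}$.

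The variables $z_i(k+1)^2-z_i(k)^2$ have means $O(k^{-2})$ and $L^s$ norms $O(k^{-3/2})$. By (A.3),

$$H(k+1)-H(k)\prec n/k^2+\sqrt n/k=O(n^{-\delta}).$$

So $B-L+H/2$ is increasing over the admissible range, except with probability $O(N^{-D})$ for every $D$. Writing $L_X=L(r)$ and $H_X=H(r)$, we obtain

$$\log ELR_X=B(r)-L_X+\tfrac12H_X+O_\prec(nr^{-3/2}). \tag{A.4}$$

On the conditioning event, $S_1,S_n\prec1$. Summation by parts then gives

$$L_X=-\sum_{j=1}^{2r}\chi_j(S_j+S_j^*)+O_\prec(1),\qquad \chi_j=\frac1{2r}-\frac{I(j>r)}{j-1}, \tag{A.5}$$

where $S_j^*$ is $S_j$ computed from the reversed labels, and the last fraction is zero for $j\le r$. Indeed, $c_j-c_{j-1}=\chi_j$ for $2\le j\le2r$, $c_{n-j}=c_j$, and $S_j^*=-S_{n+1-j}+q-1$. The same formulas hold for the second sample.

*Step 2: the unbalanced case.* By (A.3), $H_X$ and $H_Y$ differ from deterministic numbers by $O_\prec(\sqrt{n/r})$. For $j\le2r$ we have $P_j-j/q\prec r^{1/2}$. Sums of $e_t-q$ over intervals of length $l$ are $O_\prec(l^{1/2})$, so

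$$-S_j=\sum_{t=1}^{P_j}(e_t-q)=\sum_{1\le t\le j/q}(e_t-q)+O_\prec(r^{1/4}).$$

Also, $\sum_{qt\le j\le2r}\chi_j=\psi(t/(Nh))+O(1/r)$. Substituting into (A.5) for both samples yields

$$-L_X-L_Y=\sigma Q(e)+O_\prec(r^{1/4}).$$

All the errors are $O_\prec(N^{-c}\sqrt r)$, as required.

*Step 3: cancellation in the balanced case.* Let $P_j'$ and $S_j'$ refer to the zeros, so that $S_j+S_j'=(P_j+P_j'-4j)/2$. For $l\le2r$, the $2l$ distinct integers $P_j,P_j'$, $j\le l$, include every positive integer up to $\min(P_l,P_l')$. None exceeds $\max(P_l,P_l')$. Their sum therefore differs from $l(2l+1)$ by at most $(P_l-P_l')^2\prec r$. It follows that

$$\sum_{j\le l}(S_j+S_j')\prec r.$$

The sequence $\chi_j$ has size and total variation $O(1/r)$. A second summation by parts, applied also to the reversed labels, gives $L_X+L_Y\prec1$.

*Step 4: the quadratic term in the balanced case.* Let $t^-$ and $t^+$ be the positions of the $r$th earlier and the $r$th later occurrence of the sign $\epsilon_t$. Put

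$$y_t=\frac1{4r}\sum_{t^-<s\le t^+}\epsilon_s=\epsilon_t\left(1-\frac{t^+-t^-}{4r}\right),\qquad \bar y_t=\frac1{4r}\sum_{t-2r<s\le t+2r}\epsilon_s.$$

The sums $H_X+H_Y$ and $\sum_{t=1}^Ny_t^2$ differ in $O(r)$ terms, each of size $O_\prec(1/r)$. For independent labels, $\mathrm Ey_t^2=\mathrm E\bar y_t^2=1/(4r)$ exactly. Since $t^\pm-(t\pm2r)\prec r^{1/2}$, we have $y_t-\bar y_t\prec r^{-3/4}$, and so $y_t^2-\bar y_t^2\prec r^{-5/4}$.

Multiply the last difference by the indicator that both $|t^\pm-t|\le3r$. This changes it with probability $O(e^{-cr})$ and changes its mean by $O(e^{-cr})$. The resulting sequence is bounded and $O(r)$-dependent. By (A.3),

$$\sum_{t=1}^N(y_t^2-\bar y_t^2)\prec\sigma r^{-1/4}.$$

Finally, set the signs outside $[1,N]$ to zero and sum $\bar y_t^2$ over all integers $t$. This changes the sum by $O_\prec(1)$. Expanding the squares and using $4r=Nh$ gives

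$$\tfrac12\sum_{t=1}^N\bar y_t^2=\frac1{2h}+\sigma Q(e)+O_\prec(1).$$

Since $\sigma\asymp n^{1/4-\delta/2}$ and $nr^{-3/2}=O(\sigma n^{-\delta})$, (A.4) completes the proof. ∎

**Lemma A.2.** The sequence $e$ can be coupled with independent Bernoulli($q$) labels $e'$ so that the pairs $(e_t,e_t')$ are exchangeable and $Q(e)-Q(e')\prec N^{-c}$.

**Proof.** Obtain $e$ from $e'$ by flipping a uniformly chosen set $\mathcal I$ of the labels that are in excess. Then $|\mathcal I|\prec\sqrt N$. By the hypergeometric Chernoff bound, an interval of length $O(r)$ contains $O_\prec(r/\sqrt N)$ elements of $\mathcal I$. This settles the unbalanced case.

In the balanced case, let $A_{st}=T((s-t)/(4r))I(s\ne t)$, so that $\sigma Q(e)=\epsilon^TA\epsilon/(8r)$. By symmetry, suppose the sign in excess is $+1$. Then

$$\epsilon^TA\epsilon-\epsilon'^TA\epsilon'=-4\,\mathbf 1_{\mathcal I}^TA\epsilon'+4\,\mathbf 1_{\mathcal I}^TA\mathbf 1_{\mathcal I}.$$

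The last term is $O_\prec(r)$ by the interval bound. Given $\epsilon'$, the quantity $\mathbf 1_{\mathcal I}^TA\epsilon'$ is the sum of a sample without replacement from at least $N/2$ numbers $(A\epsilon')_s\prec\sqrt r$. The total of these numbers is

$$\tfrac12(\mathbf 1^TA\epsilon'+\epsilon'^TA\epsilon')\prec r\sqrt N,$$

by the Hoeffding and Hanson–Wright inequalities. The sample sum thus has conditional mean $O_\prec(r)$. By Hoeffding's inequality, it deviates from that mean by $O_\prec(N^{1/4}\sqrt r)=O_\prec(r)$. Hence $Q(e)-Q(e')\prec1/\sigma$. ∎

Let $Z'$ be an independent copy of $Z$, and put $D_u=U_u(Z)-U_u(Z')$. Let $k_u$ be the variable $T(D_u/h)$ in the balanced case and $J(U_u)$ in the unbalanced case, normalized to have unit $L^2$ norm. Let $G$ be the centered Gaussian field on $\mathbb S$ with covariance

$$\rho_h(u,v)=\mathrm E\,k_uk_v.$$

By (A.1) and (A.2), $\|k_u-k_v\|_2\le CN|u-v|$, so $G$ has a continuous version. Put $G^*=\max_uG(u)$.

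We use the following special case of Koike (2023, Theorem 2.1, Proposition 2.5 and Remark 2.6).

> **(K)** Take at most $N^C$ forms in $N$ independent, uniformly bounded, standardized variables. Suppose that all are linear with coefficients $O(N^{-c})$, or that all are quadratic with symmetric zero-diagonal matrices of operator norm $O(N^{-c})$. Suppose their covariances are within $O(N^{-c})$ of those of a centered Gaussian vector with unit variances. Then the Kolmogorov distance between the maxima of the two vectors tends to zero.

**Lemma A.3.** Under (1), uniformly in $x$,

$$\Pr(G^*\le x-N^{-c})-o(1)\le\Pr\left(\frac{\log TS_{nm}-\mu}{\sigma}\le x\right)\le\Pr(G^*\le x+N^{-c})+o(1).$$

**Proof.** Generate the data from a pooled sample $Z_1,\dots,Z_N$ and the coupled labels of Lemma A.2, independent of that sample.

*Ties.* Almost surely, any $p$ differences $Z_i-Z_j$ whose index pairs form a forest are linearly independent. So at most $2(p-1)$ points are tied in any direction. Break the ties by a small perturbation of $u$. This changes $O(k)$ factors of the product with window $k$, each by a relative amount $O(1/k)$. Hence omitting tied directions changes $\log TS_{nm}$ by $O(1)$.

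The other directions induce at most $N^{2p}$ orderings. Apply Lemmas A.1 and A.2 to each ordering, conditionally on the pooled sample. This gives

$$(\log TS_{nm}-\mu)/\sigma=\max_uQ_u'+O_\prec(N^{-c}), \tag{A.6}$$

where $Q_u'$ is $Q$ evaluated at the independent labels, arranged in the order given by $u$.

*Covariances.* Intersections of at most four halfspaces form a Vapnik–Chervonenkis class. The empirical measure is therefore within $O_\prec(N^{-1/2})$ of $F$, uniformly over this class. In particular, the ranks $R_i(u)$ satisfy $\sup_{i,u}|R_i(u)/N-U_u(Z_i)|\prec N^{-1/2}$.

In the balanced case, the conditional covariance of $Q_u'$ and $Q_v'$ is

$$\frac3{2N^2h}\sum_{i\ne j}T\left(\frac{R_i(u)-R_j(u)}{Nh}\right)T\left(\frac{R_i(v)-R_j(v)}{Nh}\right).$$

Replacing the normalized ranks by $U_u(Z_i)$ and $U_v(Z_i)$ changes $O(N^2h)$ terms, each by $O_\prec(N^{-1/2}/h)$. Adding the diagonal costs $O(1/(Nh))$.

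Since $T(x)=\int_0^1I(|x|\le s)ds$, the resulting kernel is, in each argument, an average of indicators of sets in the class. Replacing the empirical measure by $F$, one argument at a time, therefore costs $O_\prec(N^{-1/2}/h)$. Moreover,

$$\mathrm E\,T(D_u/h)^2=\tfrac23h(1-h/4). \tag{A.7}$$

As $N^{-1/2}/h\asymp N^{-\delta}$, the conditional covariance is $\rho_h(u,v)+O_\prec(N^{-c})$, uniformly in $u,v$. The unbalanced case is the same with one argument. There, $J$ is an integral of indicators of intervals against a signed measure of bounded total mass.

*Maxima.* Take a deterministic $N^{-2}$-net of $\mathbb S$ of polynomial size; almost surely its directions have no ties. Add one direction for each ordering. The linear forms have coefficients $O(r^{-1/2})$. The quadratic forms have row sums, and hence operator norms, $O(1/\sigma)$. So (K) applies conditionally on the pooled sample, outside an event of vanishing probability.

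The maximum of $G$ over the enlarged net lies between its maximum over the deterministic net and $G^*$. By Dudley's entropy bound, these two differ by $O(N^{-1}\sqrt{\log N})$ in expectation. The lemma follows from (A.6). ∎

### Proof of Proposition 3

Since $G(u)=G(-u)$, we regard $G$ as a field on projective space, embedded isometrically by $u\mapsto uu^T/\sqrt2$. We use the following special case of Qiao (2021, Theorem 3.1 and Remark 3.2).

> **(Q)** Let $G_h$, $0<h\le h_0$, be centered, unit-variance Gaussian fields on a compact smooth $d$-dimensional submanifold of a Euclidean space, with correlations $\rho_h$. For points $u,v$ at distance $\theta$, put $\tau=\theta/h$, and let $t$ be the unit tangent at $u$ pointing to $v$. Let $\gamma_{u,h}$ be continuous Riemannian metrics, uniformly comparable to the induced metric, that converge to $\gamma_u$ as $h\to0$. Assume, uniformly in $u,v,h$:
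>
> (i) as $\tau\to0$, $1-\rho_h(u,v)\sim\tau^2\gamma_{u,h}(t)$ and $\gamma_{v,h}-\gamma_{u,h}\to0$;
>
> (ii) $|\rho_h(u,v)|\le C\tau^{-c}$;
>
> (iii) $\sup_{\tau\ge\tau_0}|\rho_h(u,v)|<1$ for every $\tau_0>0$.
>
> Put $a=\sqrt{2d\log(1/h)}$ and $b=a+a^{-1}\log\{a^{d-1}(2\pi)^{-1/2}\pi^{-d/2}\,\mathrm{vol}(\gamma)\}$. Then $\Pr\{a(\max G_h-b)\le x\}\to\exp(-e^{-x})$.

We check the conditions with $d=p-1$ and $0<\theta\le\pi/2$. Put

$$W=t^T\dot U_u(Z),\qquad \Delta=\{U_v(Z)-U_u(Z)\}/\theta,$$

and let $W',\Delta'$ be the same functions of $Z'$. The proof of Proposition 1 shows that $\|\Delta\|_{s_0}\le C$, and that $\|\Delta-W\|_2\to0$ uniformly as $\theta\to0$. Note that

$$D_v/h=D_u/h+\tau(\Delta-\Delta').$$

Since $U_w(Z')$ is uniform and independent of $Z$, every direction $w$, Borel set $E$ and function $\varphi\ge0$ satisfy

$$\mathrm E\{\varphi(Z)I(D_w\in E)\}\le|E|\,\mathrm E\varphi(Z). \tag{A.8}$$

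The same holds with $\varphi(Z')$. For $0<l\le1$, let $\omega_l(x)\in[l,2l]$ be the length of $[x-l,x+l]\cap[0,1]$. Since $\mathrm E(W\mid U_u)=0$,

$$\mathrm E\{(W-W')^2I(|D_u|\le l)\}=2\,\mathrm E\{\omega_l(U_u)W^2\}. \tag{A.9}$$

*Condition (i).* Let $\Xi=\{T(D_v/h)-T(D_u/h)\}/\tau$. We always have

$$\Xi^2\le(\Delta-\Delta')^2\{I(|D_u|\le h)+I(|D_v|\le h)\}.$$

Furthermore, $\Xi^2=(\Delta-\Delta')^2I(|D_u|\le h)$ except on two events. The first is that $\max(|\Delta|,|\Delta'|)>\tau^{-1/2}$. The second is that $D_u/h$ lies within $2\tau^{1/2}$ of $\{-1,0,1\}$. By (A.8), these events contribute $O(h\tau^{(s_0-2)/2})$ and $O(h\tau^{1/2})$ to the expectations of both sides. Replacing $\Delta$ by $W$ costs $o(h)$, again by (A.8). Thus (A.9) gives

$$\mathrm E\,\Xi^2=2\,\mathrm E\{\omega_h(U_u)W^2\}+o(h)\quad\text{as }\tau\to0,$$

uniformly in $u,t,h$. By (A.7) and the identity $1-\rho_h=\frac12\|k_u-k_v\|_2^2$, the expansion in (i) holds with

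$$\gamma_{u,h}(t)=\frac{3\,\mathrm E\{\omega_h(U_u)W^2\}}{2h(1-h/4)}.$$

These metrics are uniformly comparable to $g_u$ and converge to $\gamma_u=g_u/4$. The second part of (i) follows from the $L^2$ continuity of $\dot U_u$, the bound (A.2), and $\|\omega_h(U_v)-\omega_h(U_u)\|_2/h\le C\tau$.

*Condition (ii).* We may assume $\tau>32$. Put $\beta=\tau^{-1/5}$. For small $h_0$ we have $2h\le\beta<1/2$. Given $Z$ with $\beta\le U_u\le1-\beta$, the event $|D_u|\le h$ confines $u^TZ'$ to an interval of length

$$l_u=F_u^{-1}(U_u+h)-F_u^{-1}(U_u-h).$$

Since $\mathrm E|Z|<\infty$, we have $|F_u^{-1}(x)|\le C/\min(x,1-x)$. Hence

$$\mathrm E\{l_uI(\beta\le U_u\le1-\beta)\}=\int_{1-\beta-h}^{1-\beta+h}F_u^{-1}-\int_{\beta-h}^{\beta+h}F_u^{-1}\le Ch/\beta.$$

So, outside an event for $Z$ of probability at most $C\beta$, both $l_u$ and $l_v$ are defined and at most $h/\beta^2$. The two intervals then determine a parallelogram of area at most $h^2\beta^{-4}/\sin\theta$. By (1), all two-dimensional marginal densities are uniformly bounded. Using (A.8) on the exceptional event, we obtain

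$$0\le\rho_h(u,v)\le\frac Ch\Pr(|D_u|\le h,\ |D_v|\le h)\le C(\beta+\beta^{-4}/\tau)\le C\tau^{-1/5}.$$

*Condition (iii).* Let $0<\varepsilon<1$. The event $\{|D_u|\le\varepsilon h\}$ has probability between $\varepsilon h$ and $2\varepsilon h$. On it,

$$T(D_u/h)-T(D_v/h)\ge\min(1,\tau|\Delta-\Delta'|)-2\varepsilon.$$

Conditionally on this event, (A.8) bounds the $s_0$th absolute moment of $\Delta-\Delta'$. By (A.8) and (A.9), its second moment is bounded below for $\theta\le\theta_0$, with a fixed small $\theta_0$. These bounds do not depend on $\varepsilon$ or $h$. By the Paley–Zygmund inequality, there is a fixed $c_1>0$ such that $|\Delta-\Delta'|\ge c_1$ with conditional probability at least $c_1$.

Choosing $\varepsilon=\min(1,\tau_0c_1)/4$ gives $1-\rho_h\ge c\varepsilon^3$ whenever $\tau\ge\tau_0$ and $\theta\le\theta_0$. For $\theta>\theta_0$, condition (ii) gives $\rho_h\le1/2$ once $h_0$ is small.

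*Conclusion.* Projective space has half the volume of the sphere, so

$$\mathrm{vol}(\gamma)=2^{-(p-1)}\,V(F)\,\pi^{p/2}/\Gamma(p/2).$$

Thus $a=a_n$ and $b=b_n+a_n^{-1}\log V(F)$ in (Q). Since $a_nN^{-c}\to0$, Lemma A.3 gives the Gumbel limit.

Applied to the normal law, this limit shows that $a_n\{(C_\alpha-\mu_n)/\sigma_n-b_n\}\to x_\alpha$, where $\exp(-V_0e^{-x_\alpha})=1-\alpha$. Applied to $F$, it then gives (2). ∎

### Proof of Proposition 4

The constants $\mu$ and $\sigma$ in Lemma A.3 do not depend on $F$. It therefore suffices to compare $G^*$ under the three laws.

For a spherical law and $t\in u^\perp$, we have $t^T\dot U_u=f_1(u^TZ)\,t^TZ$, where $f_1$ is the marginal density. Let $F_1$ be the marginal distribution function. By (A.1), the stated properties of $J$, and $\int J^2\asymp h$, directions at angle $\theta$ satisfy

$$\mathrm E\{G(u)-G(v)\}^2\le\frac Ch\,\mathrm E|J(U_u)-J(U_v)|\le\frac{C\theta}h\sup_x f_1(x)\,\mathrm E(|t^TZ|\mid u^TZ=x). \tag{A.10}$$

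The supremum is over $x$ with $\min\{F_1(x),1-F_1(x)\}\le Ch$.

*The normal law.* The right side of (A.10) is at most $C\theta\sqrt{\log n}$. Dudley's bound gives $\mathrm E\max|G|=O(\sqrt{\log\log n})$.

For fixed $u\ne\pm v$, tail independence of the bivariate normal law shows that $U_u$ and $U_v$ both lie in the support of $J$ with probability $o(h)$. Hence $\rho_h(u,v)\to0$. Taking arbitrarily many fixed directions shows that $G^*\to\infty$ in probability. By Lemma A.3,

$$(C_\alpha-\mu)/\sigma\to\infty,\qquad (C_\alpha-\mu)/\sigma=O(\sqrt{\log\log n}). \tag{A.11}$$

*The $t_\nu$ law.* Here

$$f_1(x)\,\mathrm E(|t^TZ|\mid u^TZ=x)\le Cf_1(x)(1+|x|)\le C\min\{F_1(x),1-F_1(x)\}.$$

So (A.10) is at most $C\theta$, and Dudley's bound gives $G^*=O_P(1)$. By the first part of (A.11), the TIE rate tends to zero.

*The uniform law on a ball.* The function $J(U_u(\cdot))$ vanishes outside two opposite caps of probability $O(h)$. These caps have angular radius $O(h^{1/(p+1)})$. Along a great circle we can therefore choose at least $ch^{-1/(p+1)}$ directions whose pairs of caps are disjoint. The corresponding values of $G$ are independent and standard normal. Hence $G^*\ge c\sqrt{\log n}$ with probability tending to one. By the second part of (A.11), the TIE rate tends to one. ∎

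### Proof of Proposition 5

By Proposition 3, for each fixed $k$,

$$\log TS_{km,km}=4(1-\log2)(km)^{1/2+\delta}\{1+o_P(1)\}.$$

With probability tending to one, the maximum over $k\le K$ is therefore attained at $k=K$, both under $F$ and under the normal law. That maximum has the limit in Proposition 3 with $n=Km$, and the proof of (2) gives the overall TIE rate. Finally, $C_{\alpha,K}\sim4(1-\log2)(Km)^{1/2+\delta}$. With probability tending to one, this threshold exceeds every interim statistic. ∎
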